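# No stepsize escapes: Sharp traps for extragradient in nonconvex-nonconcave minimax problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the choice of stepsizes can take the extragradient method on $L$-Lipschitz problems that satisfy the weak Minty variational inequality (MVI) with parameter $\rho$. Constant stepsizes suffice when $\rho>-1/(2L)$, and linesearches based on local curvature have been proposed in order to go further. We show that, in the worst case, no rule for choosing nonnegative scalar stepsizes goes below this threshold. For every $\rho<-1/(2L)$ we construct an unconstrained problem in $\mathbb R^3$, and an unconstrained minimax problem in $\mathbb R^3\times\mathbb R^3$, each with a unique solution and a *trap*. A trap is a set that no extragradient step can leave and on which the residual is bounded away from zero. The lower bound holds even if the stepsizes are chosen with full knowledge of the problem. Linear and planar examples cannot reveal it: in both classes, traps occur exactly when $\rho\le-1/(\sqrt2L)$.

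## 1 Introduction

First order methods can cycle or diverge on nonconvex-nonconcave minimax problems, and the weak MVI of Diakonikolas et al. (2021) is one of the few conditions under which they provably find a stationary point. Its parameter $\rho$ measures the departure from monotonicity. Pethick et al. (2022) proved that extragradient with a shortened second step, called EG+, succeeds whenever $\rho>-1/(2L)$.

Their analysis suggests a way past this constant. What it needs from the extrapolation stepsize $\gamma_k$ is $\gamma_k+2\rho>0$, together with a Lipschitz estimate between two consecutive points. Their scheme CurvatureEG+ therefore looks for large stepsizes by backtracking from the local curvature. In experiments it escapes limit cycles that attract the constant stepsize methods.

The known lower bounds do not say how much can be gained in this way. They fix the stepsizes first and then choose a linear operator on which those stepsizes fail. This leaves open whether a better linesearch, a schedule with occasional long steps, or some other rule could enlarge the guaranteed range of $\rho$. We reverse the order of the quantifiers and construct one problem on which all stepsizes fail.

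**Contributions.** Throughout, the problem is unconstrained and the two stepsizes are arbitrary nonnegative scalars.

1. For every $\rho<-1/(2L)$ we construct an operator on $\mathbb R^3$ with a trap that has nonempty interior (Theorem 3.1). The constant $1/(2L)$ of Pethick et al. (2022) is therefore optimal among all stepsize rules, including CurvatureEG+.

2. We show that the same threshold holds for minimax problems with Lipschitz gradient and three variables per player (Theorem 3.2). Here the trap lies in a three-dimensional subspace.

3. We prove that the threshold is $-1/(\sqrt2L)$ for linear operators, and also for all operators in the plane (Theorem 3.4). Between the two thresholds a trap requires both nonlinearity and a third dimension.

**Related work.** The closest results are two lower bounds for constant stepsizes. Pethick et al. (2022, Thm. 3.4) treat $\gamma_k=1/L$. Gorbunov et al. (2023, Thm. 4.3) show that for $\rho\le-1/(2L)$ each constant pair of stepsizes fails on some operator, which depends on the pair. Exact ranges for fixed stepsizes are also studied in arXiv:2612.33860. Adaptive stepsizes for weak MVI problems are developed by Böhm (2022) and Alacaoglu et al. (2023), who observe that they help on planar examples.

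Other methods do pass $-1/(2L)$. Fan et al. (2024) use several extrapolation steps. Alacaoglu et al. (2024) and Pethick et al. (2025) reach $\rho>-1/L$ with inexact proximal steps. Our results show that some change to the update itself is necessary. This contrasts with smooth convex minimization, where a stepsize schedule alone improves the worst-case guarantee of gradient descent (Altschuler & Parrilo, 2023).

Our construction borrows three ideas. Prescribing a vector field in polar coordinates follows the PolarGames of Pethick et al. (2022). Certifying invariance by a monotone function is the barrier method of control theory (Prajna & Jadbabaie, 2004). The passage to minimax problems combines the classical Hamiltonian lift of a vector field with the extension theorem of Wells (1973).

## 2 Problem formulation and preliminaries

We seek a zero of an operator $F:\mathbb R^n\to\mathbb R^n$. For the problem $\min_x\max_y\varphi(x,y)$, the operator is $F=(\nabla_x\varphi,-\nabla_y\varphi)$.

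**Assumption I.**

(i) $F$ is $L$-Lipschitz continuous.

(ii) There is a zero $z^\star$ of $F$ such that $\langle Fz,z-z^\star\rangle\ge\rho\|Fz\|^2$ for all $z\in\mathbb R^n$.

We study the iteration

$$\bar z^k=z^k-\gamma_kFz^k,\qquad z^{k+1}=z^k-\alpha_kF\bar z^k,\qquad \gamma_k,\alpha_k\ge0. \tag{EG+}$$

No upper bound on the stepsizes and no relation between them is imposed. They may depend on the past, on random choices, on all of $F$, and on $z^\star$.

**Definition 1 (trap).** A nonempty closed set $\mathcal K\subset\mathbb R^n$ is a *trap* for $F$ if $\inf_{\mathcal K}\|F\|>0$ and

$$z-\alpha F(z-\gamma Fz)\in\mathcal K\qquad\text{for all }z\in\mathcal K\text{ and }\gamma,\alpha\ge0 .$$

Taking $\gamma=0$ shows that a trap also contains the extrapolated points. Thus, if $z^0\in\mathcal K$, both $\|Fz^k\|$ and $\|F\bar z^k\|$ stay above one positive constant for all $k$ and all stepsizes.

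Traps are the only obstruction to making the residual small. By continuity, the closure of the set reachable from $z^0$ with positive stepsizes is invariant. If $F$ has no trap, then $\|F\|$ has infimum zero on this set. Concatenating finite runs gives positive stepsizes with $\liminf_k\|Fz^k\|=0$.

## 3 Lower bounds for arbitrary stepsizes

When $\rho>-1/(2L)$, suitable constant stepsizes give $\min_{k\le m}\|F\bar z^k\|\to0$ from every initial point (Pethick et al., 2022, Cor. 3.2). Hence no trap exists in that range. Our main results show that traps appear immediately below it. All proofs are in Appendix B.

**Theorem 3.1.** *Let $L>0$, $\rho<-1/(2L)$ and $n\ge3$. There is an operator $F:\mathbb R^n\to\mathbb R^n$ that satisfies Assumption I, has exactly one zero, and has a trap with nonempty interior.*

**Theorem 3.2 (minimax).** *Let $L>0$ and $\rho<-1/(2L)$. There is a continuously differentiable $\varphi:\mathbb R^3\times\mathbb R^3\to\mathbb R$ whose operator satisfies Assumption I, has exactly one zero, and has a trap contained in $\{x=y\}$.*

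**Remark 3.3 (CurvatureEG+).** Without constraints, CurvatureEG+ is (EG+) with

$$\alpha_k=\lambda_k\Big(\delta_k+\gamma_k\frac{\langle Fz^k,F\bar z^k\rangle}{\|F\bar z^k\|^2}\Big),\qquad \lambda_k\in(0,2),\quad \delta_k>-\frac{\gamma_k}2 .$$

Its linesearch enforces $\|F\bar z^k-Fz^k\|\le\|Fz^k\|$. The quotient is therefore at least $1/2$, and $\alpha_k>0$. Both theorems apply, whatever initial guess the linesearch uses. In particular, it does not matter how the curvature is defined at points where $F$ is not differentiable.

### 3.1 Linear and planar problems

The next result shows why these traps are not seen in the usual test problems.

**Theorem 3.4.** *Suppose that Assumption I holds with $\rho>-1/(\sqrt2L)$, and that $F$ is affine or $n=2$. Then $F$ has no trap. Conversely, for every $\rho\le-1/(\sqrt2L)$, some linear operator on $\mathbb R^2$ satisfies Assumption I and has a trap.*

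The first claim says that good stepsizes exist. It does not provide an implementable rule for finding them.

## 4 Constructing the trap

We work with $G=-F$ and Lipschitz constant close to one. The construction starts from a planar field that spirals away from the origin. This field violates the weak MVI near the origin, and we repair the violation by a slow drift along a third coordinate. A barrier function then shows that any progress in the plane is paid for along the third coordinate, and vice versa.

### 4.1 A planar field

Identify $\mathbb R^2$ with $\mathbb C$, with its real inner product $\langle\cdot,\cdot\rangle$.

**Example 1.** Let $R=\sqrt{65}$ and $\lambda_\infty=(1+57i)/65$. Write $r=|u|$ and $j=r/\sqrt2$. Define $P(0)=0$ and

$$P(u)=\begin{cases}\dfrac{C}{C-i}\,u,\quad C=\max\{3-2j,\,-\log j\}, & 0<r\le\sqrt2\quad\text{(zone I)},\\[2mm] (1+ib)e^{i\beta},\quad u=(1+b-i)e^{i\beta},\ 0\le b\le7, & \sqrt2\le r\le R\quad\text{(zone II)},\\[1mm] \lambda_\infty u, & r\ge R\quad\text{(zone III)}.\end{cases}$$

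The pieces agree at $r=\sqrt2$ and $r=R$, and $P$ commutes with rotations. Zone II is where the constant $1/2$ enters. Starting at $u=1-i$, an extrapolation step of size $\gamma\le7$ reaches a point $\bar u$ with $P(\bar u)=1+i\gamma$. Hence

$$\langle P(\bar u),\bar u-u\rangle-\tfrac12|P(\bar u)|^2=-\tfrac12(1-\gamma)^2\le0,$$

so for $\rho<-1/2$ none of these steps produces the separating hyperplane on which the convergence proof of EG+ relies.

For $u\ne0$, let $\psi(u)$ be the angle from $u$ to $P(u)$, and set

$$\sigma(u)=\langle P(u),u\rangle-\tfrac12|P(u)|^2,\qquad h(u)=\frac{\sigma(u)}{|P(u)|},\qquad \psi_\infty=\arctan57 .$$

**Lemma 4.1.** *The field $P$ is $1$-Lipschitz. For $u\neq0$:*

*(i) $r/2\le|P|\le r$, $\ 0\le\langle P,u\rangle\le|P|^2$, and $0<\psi\le\psi_\infty$. In zone I, $\psi\le\pi/4$.*

*(ii) $h\le1/2$. In zone II, $h=(1-b^2)/(2\sqrt{1+b^2})$, which decreases in $b$. In zone III, $\sigma=-\frac{12}{25}|P|^2$ and $h<-3$.*

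The planar part of the barrier is $V(r)=\int_0^rg$, where

$$g(r)=\sqrt2\,\frac{5-3j}{3-j}\quad(r\le\sqrt2),\qquad g(r)=\max\Big\{\frac2r,\frac1{\sqrt2}\Big\}\quad(r\ge\sqrt2).$$

The following lemma is the core of the argument. Note that it places no upper bound on either stepsize.

**Lemma 4.2.** *Let $u\ne0$ and $\gamma,\alpha\ge0$. Put $\bar u=u+\gamma P(u)$, $\bar P=P(\bar u)$ and $u^+=u+\alpha\bar P$. Then:*

*(i) $V(|u^+|)\ge V(|u|)+\alpha\max\{\sigma(\bar u),\,-3|\bar P|\}$.*

*(ii) If $|u|\ge r_0:=\sqrt2\,e^{-57}\sin2\psi_\infty$, then $|u^+|\ge r_0$.*

### 4.2 Restoring the weak MVI

Fix $\eta\in(0,1/2]$ and $D\ge10/\sqrt\eta$, and let $\omega=\frac12+\eta$. All constants hidden in $O(\cdot)$ are absolute.

**Example 2.** Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. For $z=(u,w)\in\mathbb C\times\mathbb R$, put $\ell=\chi(w/D)$ and

$$P_w(u)=\begin{cases}\ell\,P(u/\ell),&w>0,\\ \lambda_\infty u,&w\le0,\end{cases}\qquad S=\omega|P_w(u)|^2-\langle P_w(u),u\rangle .$$

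Define $Gz=(P_w(u),f(z))$, where

$$f(z)=\begin{cases}\min\Big\{\dfrac Sw,\ \dfrac{3|P_w(u)|}D\Big\}-\dfrac{\max\{\ell r_0-|u|,\,0\}}D,&w>0,\\[3mm] \dfrac{3|P_w(u)|-w}D,&w\le0.\end{cases}$$

**Lemma 4.3.** *The operator $G$ is $(1+O(1/D))$-Lipschitz, and $f$ is $O(1/D)$-Lipschitz. The origin is the only zero of $G$, and $\langle Gz,z\rangle\le\omega\|Gz\|^2$ for all $z$.*

Write $w_D=\max\{w,D\}$, and let $\Phi$ be the convex function with $\Phi'(w)=w_D$ and $\Phi(D)=0$.

**Lemma 4.4.** *The set*

$$\mathcal K=\{(u,w):\ |u|\ge r_0,\ \ \Phi(w)+V(|u|)\ge V(R)\}$$

*is a trap for $-G$ and has nonempty interior.*

### 4.3 From operators to minimax problems

We now realize $G$ as the restriction of a minimax operator to an invariant subspace, at an arbitrarily small cost in both constants.

**Lemma 4.5.** *If $D$ is sufficiently large in terms of $\eta$, there is a function $\Psi(z,\zeta)$ on $\mathbb R^3\times\mathbb R^3$ with the following properties. The operator $\mathcal G=(\nabla_\zeta\Psi,\nabla_z\Psi)$ is $(1+O(1/D))$-Lipschitz, $\mathcal G(z,0)=(Gz,0)$, and*

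$$\langle\mathcal GZ,Z\rangle\le(1+\eta)\,\omega\|\mathcal GZ\|^2\qquad\text{for all }Z=(z,\zeta),$$

*with strict inequality when $\zeta\ne0$.*

## 5 Conclusion

We showed that no choice of nonnegative scalar stepsizes extends the worst-case guarantee of extragradient below $\rho=-1/(2L)$, even for unconstrained minimax problems. For linear and for planar operators the corresponding limit is $-1/(\sqrt2L)$. Adaptive stepsizes can still help on individual problems, but a guarantee for them below $-1/(2L)$ needs assumptions beyond Lipschitz continuity and the weak MVI.

We have not decided whether a trap exists at the endpoint $\rho=-1/(2L)$, or whether a minimax trap can have nonempty interior for $\rho$ close to this value. Negative stepsizes, and different stepsizes for the two players, are outside the scope of our results.

## A Preliminary results

For planar vectors we write $x\times y=\langle ix,y\rangle$. Complex conjugation is denoted by $^*$, since bars mark extrapolated points. We use the following extension theorem.

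**Theorem A.1 (Wells, 1973; Le Gruyer, 2009).** *Let $E\subset\mathbb R^n$ be closed, let $M>0$, and let $a:E\to\mathbb R$ and $b:E\to\mathbb R^n$. There is a function on $\mathbb R^n$ with $M$-Lipschitz gradient whose values and gradients on $E$ are $a$ and $b$ if and only if, for all $x,y\in E$,*

$$a(y)-a(x)\le\tfrac12\langle b(x)+b(y),y-x\rangle+\tfrac M4\|y-x\|^2-\tfrac1{4M}\|b(y)-b(x)\|^2. \tag{A.1}$$

## B Proofs

### B.1 Proofs of Section 3

**Proof of Theorems 3.1 and 3.2.** Let $L_0=1+O(1/D)$ bound the Lipschitz constants of $G$ and $\mathcal G$. Since $|\rho|L>1/2$, we can choose $\eta$ small and then $D$ large so that $(1+\eta)\omega L_0\le|\rho|L$.

By Lemma 4.3, $F=-(L/L_0)G$ is $L$-Lipschitz, vanishes only at the origin, and satisfies

$$\langle Fz,z\rangle\ge-\frac{\omega L_0}L\|Fz\|^2\ge\rho\|Fz\|^2 .$$

Multiplying an operator by a positive constant does not change its traps, so Lemma 4.4 proves Theorem 3.1 for $n=3$. For larger $n$, use $(z,z')\mapsto(Fz,Lz')$ and the trap $\mathcal K\times\mathbb R^{n-3}$.

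For Theorem 3.2, put $z=(x+y)/\sqrt2$, $\zeta=(x-y)/\sqrt2$ and $\varphi(x,y)=-(L/L_0)\Psi(z,\zeta)$. In the orthonormal coordinates $(z,\zeta)$, the operator of $\varphi$ is $-(L/L_0)\mathcal G$. Assumption I follows as above, and $\mathcal K\times\{0\}$ is a trap. At a zero of $\mathcal G$, the strict inequality in Lemma 4.5 forces $\zeta=0$. Then $Gz=0$, so $z=0$. ∎

**Proof of Theorem 3.4.** Normalize $L=1$ and $z^\star=0$. Let $c=\max\{0,-\rho\}<1/\sqrt2$.

*Linear operators.* If $Fv=y$ and $Fy=0$, the weak MVI at $v+sy$ with $s\to-\infty$ gives $y=0$. So a zero eigenvalue of $F$ is semisimple, and its component does not contribute to $Fz^k$.

Adding the weak MVI at the real and imaginary parts of an eigenvector shows that every eigenvalue satisfies $\operatorname{Re}\lambda\ge-c|\lambda|^2\ge-c|\lambda|$. A step of (EG+) multiplies the iterate by $I-\alpha F+\alpha\gamma F^2$. If $\operatorname{Re}\lambda>0$, the choice $\alpha=2\operatorname{Re}(1/\lambda)$ and $\alpha\gamma=|\lambda|^{-2}$ makes this matrix $(I-F/\lambda)(I-F/\lambda^*)$. Finitely many such steps remove all generalized eigenspaces with $\operatorname{Re}\lambda>0$.

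The remaining nonzero eigenvalues satisfy $\operatorname{Re}\lambda^2<0$. For small $\epsilon>0$, the constant stepsizes $\alpha=\epsilon^2$ and $\gamma=1/\epsilon$ give $|1-\epsilon^2\lambda+\epsilon\lambda^2|<1$ for all of them. Hence $Fz^k\to0$ from every initial point, and there is no trap.

*Planar operators.* Suppose that $\mathcal K$ is a trap, and let $G=-F$. For $y\in\mathcal K$, let $\psi(y)\in[0,2\pi)$ be the angle from $y$ to $Gy$. The weak MVI and $\|Gy\|\le\|y\|$ give $\cos\psi(y)\le c$. Thus $\psi$ takes values in $[\psi_0,2\pi-\psi_0]$ with $\psi_0=\arccos c>\pi/4$, and it is continuous on $\mathcal K$.

Let $z$ have minimal norm in $\mathcal K$, and put $\bar z=z+\gamma Gz\in\mathcal K$. Minimality gives $\langle G\bar z,z\rangle\ge0$ for all $\gamma\ge0$. After a reflection we may therefore assume $\psi(z)\le\pi/2$.

Let $\theta(\gamma)$ be the angle from $z$ to $\bar z$. The continuous function $\theta(\gamma)+\psi(\bar z)$ starts in $(0,\pi/2]$ and has nonnegative cosine, so it never exceeds $\pi/2$. But $\theta(\gamma)\to\psi(z)\ge\psi_0$ as $\gamma\to\infty$. This gives $2\psi_0\le\pi/2$, a contradiction.

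*The converse.* The operator $Fz=-e^{i\pi/4}z$ on $\mathbb C$ satisfies Assumption I for every $\rho\le-1/\sqrt2$. A step multiplies $z$ by $1+\alpha e^{i\pi/4}+i\alpha\gamma$, which has modulus at least one. So $\{|z|\ge1\}$ is a trap. ∎

### B.2 Proofs of Section 4.1

**Proof of Lemma 4.1.** *Zone I.* Here $C\ge1$, $\cot\psi=C$ and $P=\lambda u$ with $\lambda=e^{i\psi}\cos\psi$. Hence $\psi\le\pi/4$, $\ r/\sqrt2\le|P|\le r$, $\ \langle P,u\rangle=|P|^2$ and $h=|P|/2$.

We check that $|P|\le1$. This is clear for $j\le1/2$. For $j=1-y\ge1/2$ we have $C=1+2y$, and the claim is equivalent to

$$C^2(2j^2-1)=1-10y^2-8y^3+8y^4\le1,$$

which holds.

Let a dot denote $r\,d/dr$. The Jacobian of $P$ has norm $|\lambda+\dot\lambda/2|+|\dot\lambda|/2$. This is at most one if $|\dot\lambda|\le2$ and $|\lambda|^2+\langle\lambda,\dot\lambda\rangle+|\dot\lambda|\le1$. We have $\dot\lambda=ie^{2i\psi}\dot\psi$ and $\dot\psi=-\dot C\sin^2\psi\in[0,1]$. So the first condition holds, and the second reads

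$$-\dot C\,(1-C+C^2)\le1+C^2 .$$

This is immediate where $\dot C=-1$. Where $C=3-2j$ we have $-\dot C=3-C$, and the difference of the two sides is $(C-1)\big((C-1)^2+1\big)\ge0$.

*Zone II.* We have $\langle P,u\rangle=1$, $\ |P|^2=1+b^2$, $\ r^2=1+(1+b)^2$ and $\tan\psi=1+b+b^2\le57$. These give (i) and (ii). Moreover,

$$|du|^2=(db+d\beta)^2+(1+b)^2d\beta^2,\qquad |dP|^2=(db+d\beta)^2+b^2d\beta^2,$$

so the Jacobian has norm at most one.

*Zone III.* The claims follow from $|\lambda_\infty|^2=50/65$, $\ \operatorname{Re}\lambda_\infty=1/65$ and $|P|\ge\sqrt{50}$.

Finally, $P$ is continuous, so the bounds on its Jacobian make it $1$-Lipschitz. ∎

**Proof of Lemma 4.2.** Write $r=|u|$, $\bar r=|\bar u|\ge r$ and $\bar h=h(\bar u)$. Let $\theta\in[0,\psi(u))$ be the angle from $u$ to $\bar u$. The angle from $u$ to $\bar P$ is

$$\Theta=\theta+\psi(\bar u)\in(0,\pi).$$

*Proof of (ii).* If $r\le\sqrt2e^{-57}$, then $\cot\psi(u)\ge57$. Thus $\Theta\le\psi(u)+\psi_\infty\le\pi/2$, and $|u^+|\ge r$. Otherwise $\Theta\le2\psi_\infty$ gives $|u^+|\ge r\sin2\psi_\infty\ge r_0$.

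*Proof of (i).* In zone I we have $rg(r)=2-6(1-j)^2/(3-j)$. It follows that, for all $r>0$,

$$\tfrac1{\sqrt2}\le g\le3,\qquad g\le\max\{\tfrac2r,\tfrac1{\sqrt2}\},\qquad rg(r)\text{ is nondecreasing}. \tag{B.1}$$

Since $g\le3$, the function $V(|\cdot|)$ drops by at most $3\alpha|\bar P|$. It remains to prove $V(|u^+|)\ge V(r)+\alpha\sigma(\bar u)$. If $\bar u$ is in zone III, this follows from $\bar h<-3$. So assume $\bar r\le R$.

Steps 1 to 3 prove the first order inequality

$$g(r)\cos\Theta\ge\bar h. \tag{B.2}$$

Step 4 extends it to steps of any length.

**Step 1: $u$ in zone I.** Rotate so that $u=j(1-i)$, and let $Q=2-i$. The ray from $u$ through $Q$ makes the angle $\operatorname{arccot}(3-2j)\ge\psi(u)$ with $u$.

For fixed $r$ and $\bar r$, the angle $\theta=\psi-\arcsin(r\sin\psi/\bar r)$ is nondecreasing in $\psi$. The quantities $\psi(\bar u)$ and $\bar h$ depend only on $\bar r$. It therefore suffices to prove (B.2) when $\bar u$ lies on the ray through $Q$.

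If $\bar u$ is in zone I, then $\bar u\in[u,Q]$. So $\theta\le\arctan\frac13$ and $\cos\Theta\ge1/\sqrt5$. Since $g(r)\ge\sqrt2$, we get $g(r)\cos\Theta>1/2\ge\bar h$.

Now let $\bar u=(s-i)e^{i\beta}$ be in zone II, so that $s\ge1$ and $\bar P=(1+i(s-1))e^{i\beta}$. Put $\mu=(1-j)/(2-j)\in[0,1/2]$. The ray has slope $-\mu$, and $g(r)=\sqrt2(2+\mu)/(2-\mu)$. The equation of the ray, $\operatorname{Im}\bar u+1=-\mu(\operatorname{Re}\bar u-2)$, becomes

$$(s+\mu)\sin\beta=-\mu(s-2)-(1-\mu s)(1-\cos\beta). \tag{B.3}$$

We have $\sigma(\bar u)=-s(s-2)/2$ and $\langle1-i,\bar P\rangle=-(s-2)\cos\beta-s\sin\beta$. Thus (B.2) is equivalent to $X\ge0$, where

$$X=\tfrac12(2-\mu)s(s-2)-(2+\mu)\big((s-2)\cos\beta+s\sin\beta\big).$$

Eliminating $\sin\beta$ by (B.3) gives

$$(s+\mu)X=\tfrac12(s-2)^2\big((2-\mu)s+\mu(2+\mu)\big)+(2+\mu)(1-\cos\beta)K,$$

with $K=(1-\mu)s(s-1)-2\mu$. The first term is at least $(s-2)^2$. If $s\ge2$, then $K\ge0$ and we are done.

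If $s<2$, then $K\ge-1$ and $\bar u\in[u,Q]$. In particular $\operatorname{Re}\bar u>0$ and $-1\le\operatorname{Im}\bar u\le0$, so $0\le\beta\le\pi/4$. By (B.3), $\sin\beta\le(2-s)/3$. Therefore $1-\cos\beta\le\sin^2\beta\le(s-2)^2/9$, and again $X\ge0$.

**Step 2: $u$ in zone II with $r\le2\sqrt2$.** Rotate so that $u=1+a-i$ and $P(u)=1+ia$. Write $\bar u=(1+b-i)e^{i\beta}$ and $\delta=b-a\ge0$. The identity $P(u)\times\bar u=P(u)\times u$ reads

$$(1+\delta)\sin\beta=a\delta-(1+a+ab)(1-\cos\beta).$$

Substitute this into $\langle u,\bar P\rangle=(1-\delta)\cos\beta-(1+b+ab)\sin\beta$. The resulting coefficient of $1-\cos\beta$ is

$$\frac{(1+b+ab)(1+a+ab)}{1+\delta}-1+\delta\ge0,$$

so that term may be dropped. Using $1+b+ab=(1+a)(1+\delta)+a^2$ and $\delta/(1+\delta)\le(1+\delta)/4$, we obtain

$$\langle u,\bar P\rangle\ge1-\delta-a(1+a)\delta-\tfrac14a^3(1+\delta).$$

Since $r^2=2+2a+a^2$, it follows that

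$$\begin{aligned}4\langle u,\bar P\rangle+r^2(b^2-1)&\ge2(1-\delta)^2-2a(1-\delta^2)+a^2(1+\delta^2)+a^3(1+\delta)+a^4\\&\ge\tfrac12\big(2(1-\delta)-a(1+\delta)\big)^2\ge0.\end{aligned}$$

As $g(r)=2/r$ and $\sigma(\bar u)=(1-b^2)/2$, this is (B.2).

**Step 3: $u$ in zone II with $r\ge2\sqrt2$.** Here $g(r)=1/\sqrt2$. If $\bar r^2\ge12$, then $b>2.3$ and $\bar h<-0.85$, which suffices.

Otherwise $\cos\theta\ge r/\bar r\ge\sqrt{2/3}$. Hence

$$g(r)\cos\Theta\ge-\frac{\sin\theta}{\sqrt2}\ge-\frac1{\sqrt6}>-0.41 .$$

On the other hand, $\bar r^2\ge8$ gives $b>1.6$ and $\bar h<-0.41$.

**Step 4: long steps.** Let $u_\tau=u+\tau\bar P/|\bar P|$, and let $\Theta_\tau$ be the angle from $u_\tau$ to $\bar P$. This angle decreases from $\Theta$ towards zero, and $d=|u_\tau|\sin\Theta_\tau>0$ is constant. We must show that

$$m(\tau):=\frac d{d\tau}V(|u_\tau|)=g(|u_\tau|)\cos\Theta_\tau\ge\bar h\qquad\text{for all }\tau\ge0.$$

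By (B.1), for almost every $\tau$,

$$m'=g'\cos^2\Theta_\tau+\frac g{|u_\tau|}\sin^2\Theta_\tau\ge\frac g{|u_\tau|}\big(\sin^2\Theta_\tau-\cos^2\Theta_\tau\big).$$

Suppose that $\Theta\le3\pi/4$. Then $m(0)\ge\bar h$ by (B.2), and $m$ is nondecreasing while $\Theta_\tau\ge\pi/4$. Once $\Theta_\tau\le\pi/4$, we have $m\ge g/\sqrt2\ge1/2\ge\bar h$.

Suppose instead that $\Theta>3\pi/4$. Then $\psi(u)>\theta>\pi/4$, so $u$ is in zone II with $a>0$, in the notation of Step 2. By (B.1),

$$|m(\tau)|\le\max\Big\{\frac1{\sqrt2},\frac{|\sin2\Theta_\tau|}d\Big\}\le\max\Big\{\frac1{\sqrt2},\frac1d\Big\}.$$

It is enough to show that $-\bar h$ is at least this maximum.

We have $\langle u,\bar u\rangle=r^2+\gamma$ and $u\times\bar u=\gamma(1+a+a^2)$. So $\theta>\pi/4$ implies $\gamma(a+a^2)>r^2>(1+a)^2$, and thus $\gamma>1+1/a$. It also implies $\bar r^2r^2>2(r^2+\gamma)^2$. Therefore

$$\bar r^2>2(r^2+2\gamma)\ge2(4+2a+2/a)\ge16 .$$

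Hence $b>2.3$. This gives $-\bar h>1/\sqrt2$ and $-\bar h/|\bar P|=(b^2-1)/(2b^2+2)\ge1/3$.

Finally, $|\bar P-i\bar u|=1$ in zone II, and $r\le2+a$. So

$$d\,|\bar P|=u\times\bar P\ge r^2+\gamma-r\ge1+a+1/a\ge3 .$$

Multiplying the last two estimates gives $-\bar h\ge1/d$. ∎

### B.3 Proofs of Section 4.2

**Proof of Lemma 4.3.** The field $\tilde P(u)=P(u)-\lambda_\infty u$ is Lipschitz and vanishes for $|u|\ge R$. For $w>0$ we have $P_w(u)=\lambda_\infty u+\ell\tilde P(u/\ell)$, and $|\ell'|=O(1/D)$. So $P_w(u)$ is $1$-Lipschitz in $u$ and $O(1/D)$-Lipschitz in $w$, also across $w=0$. Since $|P_w(u)|\le|u|$, we get $|S|\le|u|^2$, and $\|\nabla S\|=O(|u|)$ almost everywhere.

If $w>0$ and $|u|\ge R\max\{\ell,w/D\}$, then Lemma 4.1(ii) gives

$$P_w(u)=\lambda_\infty u,\qquad S\ge\tfrac{12}{25}|P_w(u)|^2\ge\frac{3|P_w(u)|\,w}D,\qquad f=\frac{3|\lambda_\infty u|}D. \tag{B.4}$$

As $\ell\le2w/D$, this covers all points with $w>0$ outside the cone $|u|\le2Rw/D$. Inside the cone, $S/w=O(w)$ and

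$$\|\nabla(S/w)\|=O\big(|u|/w+|u|^2/w^2\big)=O(1/D).$$

The other expressions in the definition of $f$ are $O(1/D)$-Lipschitz. Hence $f$ is continuous and $O(1/D)$-Lipschitz, and the bound for $G$ follows.

For $w>0$ we have $wf\le S$. For $w\le0$ we have $wf\le0\le S$. In both cases $\langle Gz,z\rangle\le\omega|P_w(u)|^2\le\omega\|Gz\|^2$.

If $u\ne0$, then $P_w(u)\ne0$. If $u=0$, then $f<0$ for $w>0$ and $f>0$ for $w<0$. So the origin is the only zero. ∎

**Proof of Lemma 4.4.** The set $\mathcal K$ is closed and contains $\{w\ge D,\ |u|\ge R\}$. A point of $\mathcal K$ with $w<D$ has $|u|>R$. Together with (B.4), this shows that on $\mathcal K$

$$P_w(u)=P(u),\qquad S=\eta|P|^2-\sigma,\qquad f\ge\min\Big\{\frac S{w_D},\frac{3|P|}D\Big\},\qquad |f|\le\frac{4|P|}D. \tag{B.5}$$

For the last bound we used two facts. First, $S\ge-|P|/2$ by Lemma 4.1(ii). Second, if $w<0$, then $D|w|\le-\Phi(w)\le V(|u|)\le6|P|$, so $|w|\le|P|$. In particular, (B.5) gives $\|Gz\|\ge r_0/2$ on $\mathcal K$.

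Let $z\in\mathcal K$, and suppose that $\bar z=z+\gamma Gz$ also lies in $\mathcal K$. We show that $z+\alpha G\bar z\in\mathcal K$ for all $\alpha\ge0$. This suffices, because the case $\gamma=0$ shows that the supposition always holds.

Bars denote values at $\bar z$. Lemma 4.2(ii) preserves $|u|\ge r_0$. By Lemma 4.2(i) and convexity of $\Phi$, the increment of $\Phi(w)+V(|u|)$ is at least

$$\alpha\big(w_D\bar f-\min\{-\bar\sigma,\,3|\bar P|\}\big).$$

Put $\kappa=w_D/\bar w_D$. By (B.5), $w_D\bar f\ge\min\{\kappa\bar S,3|\bar P|\}$. It remains to prove

$$\kappa\bar S\ge\min\{-\bar\sigma,\,3|\bar P|\}. \tag{B.6}$$

Since $\langle P(u),u\rangle\ge0$, we have $|\bar u-u|\le|\bar u|\le2|\bar P|$. Hence $|\bar w-w|\le4|\bar u-u|/D\le8|\bar P|/D$, and

$$|1/\kappa-1|\le8|\bar P|/D^2 .$$

If $|\bar P|\le\eta D^2/8$, then $|1/\kappa-1|\le\eta$. Lemma 4.1(i) gives $|\bar\sigma|\le|\bar P|^2/2$. So $\bar S=\eta|\bar P|^2-\bar\sigma\ge-\bar\sigma/\kappa$, which proves (B.6).

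Otherwise $|\bar P|>\eta D^2/8>12$, so $\bar u$ is in zone III and $\bar S\ge\frac{12}{25}|\bar P|^2$. Moreover,

$$1/\kappa\le\frac{16|\bar P|}{\eta D^2}\le\tfrac4{25}|\bar P| .$$

Thus $\kappa\bar S\ge3|\bar P|$, and (B.6) holds again. ∎

### B.4 Proof of Section 4.3

**Proof of Lemma 4.5.** Write $z=(u,w)$, $\zeta=(q,\xi)\in\mathbb C\times\mathbb R$, $v=(u,q)$ and $N=\|Z\|$.

**Step 1: lifting the planar field.** Let $\Psi_\infty(v)=\langle\lambda_\infty u,q\rangle$. On $\{q=0\}$ prescribe the value $0$ and the gradient $(0,P(u))$. On $\{\|v\|\ge R'\}$, with $R'>R$, prescribe the value and gradient of $\Psi_\infty$. These data agree with those of $\Psi_\infty$ except on $\{q=0,\ |u|\le R\}$.

We check (A.1) with $M=1$. For two points with $q=0$, it is the Lipschitz property of $P$. For the data of $\Psi_\infty$, it holds with margin $\frac14(1-|\lambda_\infty|^2)\|v-v'\|^2$. In the remaining case one point has norm at most $R$ and the other has norm at least $R'$. The bounded change of gradient at the first point alters (A.1) by $O(\|v-v'\|+1)$, which the margin absorbs when $R'$ is a large absolute constant.

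Theorem A.1 therefore gives a function $\Psi_\infty+\phi$ with $1$-Lipschitz gradient. The function $\phi$ has compact support, $\phi(u,0)=0$, and $\nabla_q\phi(u,0)=\tilde P(u)$.

**Step 2: lifting $G$.** Apply Theorem A.1 on $\{\zeta=0\}\subset\mathbb R^6$, with value $0$, with $\xi$-derivative $f(z)$, and with all other derivatives zero. Here (A.1) reduces to the Lipschitz property of $f$. We obtain an extension $\Psi_f$ with $O(1/D)$-Lipschitz gradient. Set

$$\Psi_1=\Psi_\infty(v)+\ell^2\phi(v/\ell)+\Psi_f,\qquad\mathcal G_1=(\nabla_\zeta\Psi_1,\nabla_z\Psi_1),$$

where the middle term is zero for $w\le0$. Then $\mathcal G_1(z,0)=(Gz,0)$.

If $k$ is Lipschitz with compact support, then $(v,\ell)\mapsto\ell k(v/\ell)$ is Lipschitz on $\ell\ge0$. The $w$-derivative of $\ell^2\phi(v/\ell)$ is $\ell'$ times a map of this form, with $k(v)=2\phi(v)-\langle v,\nabla\phi(v)\rangle$. Since $|\ell'|=O(1/D)$ and $|\ell''|=O(1/D^2)$, this derivative is $O(1/D)$-Lipschitz.

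We can thus write $\mathcal G_1=\mathcal G_0+E$, where $E$ is $O(1/D)$-Lipschitz and $E(0)=0$. The operator $\mathcal G_0$ has zero $(w,\xi)$-components, and its $v$-components are

$$(\lambda_\infty u,\lambda_\infty^*q)+\ell\,(\nabla_q\phi,\nabla_u\phi)(v/\ell).$$

They are $1$-Lipschitz in $v$ and $O(1/D)$-Lipschitz in $w$. So $\mathcal G_1$ is $(1+O(1/D))$-Lipschitz.

**Step 3: the violation of the weak MVI is small.** Let $\Delta(Z)=\langle\mathcal G_1Z,Z\rangle-\omega\|\mathcal G_1Z\|^2$. Expanding gives

$$\Delta=-c_0\|v\|^2+\ell^2k_0(v/\ell)+\langle E,\ Z-2\omega\mathcal G_0-\omega E\rangle,$$

where $c_0=\omega|\lambda_\infty|^2-\operatorname{Re}\lambda_\infty>0$ and $k_0$ is Lipschitz with compact support.

Compare $Z$ with $(z,0)$, where $\Delta\le0$ by Lemma 4.3. The first term does not increase. The second changes by $O(\ell|q|)$, and $\ell\le2N/D$. The third changes by $O(N\|\zeta\|/D)$. Hence there is an absolute constant $c_1>0$ such that

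$$\Delta(Z)\le c_1N\|\zeta\|/D. \tag{B.7}$$

**Step 4: removing the violation.** Let $\Pi(Z)=\langle z,\zeta\rangle\|\zeta\|/N$, with $\Pi(0)=0$. It is the sum of the products $(z_i/N)(\zeta_i\|\zeta\|)$. By the product rule, $\nabla\Pi$ is Lipschitz and $\|\nabla\Pi\|=O(\|\zeta\|)$. For $\zeta\ne0$, using $|\langle z,\zeta\rangle|\le N^2/2$,

$$\langle z,\nabla_\zeta\Pi\rangle+\langle\zeta,\nabla_z\Pi\rangle=N\|\zeta\|+\frac{\langle z,\zeta\rangle^2}{N\|\zeta\|}-\frac{2\langle z,\zeta\rangle^2\|\zeta\|}{N^3}\ge\tfrac12N\|\zeta\|. \tag{B.8}$$

Put $\epsilon=4c_1/D$ and $\Psi=\Psi_1-\epsilon\Pi$. Then $\mathcal G$ is $(1+O(1/D))$-Lipschitz and $\mathcal G(z,0)=(Gz,0)$. By (B.7), (B.8) and Young's inequality,

$$\begin{aligned}\langle\mathcal GZ,Z\rangle&\le\omega\|\mathcal G_1Z\|^2-\tfrac\epsilon4N\|\zeta\|\\&\le(1+\eta)\,\omega\|\mathcal GZ\|^2+O(\epsilon^2/\eta)\|\zeta\|^2-\tfrac\epsilon4N\|\zeta\|.\end{aligned}$$

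For large $D$, the last two terms sum to at most $-\frac\epsilon8N\|\zeta\|$. This proves the inequality, and it is strict when $\zeta\ne0$. ∎
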